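# Minimizing a Convex Function with a Nearly Linear Number of Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study how many function values a randomized algorithm needs to minimize a convex function $f:K\to[0,1]$ over a given convex body $K\subset\mathbf R^n$ with error $\epsilon$. Up to logarithmic factors, $n/\epsilon^2$ values suffice, whatever the shape of $K$ and without any smoothness. The previous general bound was quadratic in $n$ even for constant $\epsilon$. For $\epsilon$ below an inverse power of $\log n$ we prove a matching lower bound, so the complexity is $n\min\{n,\epsilon^{-2}\}$, up to logarithmic factors, for every convex body.

We give applications to stochastic programming and to sets presented by a membership oracle. The main tool is a covering theorem for the barycenters of the exponential tilts of a log-concave measure.

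## 1. Introduction

In this paper we analyse a descent method for a convex function $f:K\to[0,1]$ of which only values are available. The convex body $K\subset\mathbf R^n$ is known and arbitrary.

The standard approach spends $n$ values on each gradient and uses about $n$ gradients. Kannan and Nolte [13] proposed to avoid the conversion of values into gradients by taking cheap random steps. They analysed such steps for linear objectives over smooth sets and over up-monotone sets, and named general convex objectives and two-stage programs as the next targets. We show that the cost of the conversion can be avoided on every convex body.

The method keeps a density proportional to $e^{-\theta\cdot x}$ on a slightly shrunken copy of $K$. In each step it adds to $\theta$ a multiple of an estimate of the gradient near the barycenter. Because $f$ is bounded, the gradient lies in a known convex set, and a few random directional derivatives locate it roughly within that set. Occasional more careful measurements remove the bias. On average a step uses polylogarithmically many values.

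The method reaches error $\epsilon$ with $O^*(n/\epsilon^2)$ values (Theorem 2), where $O^*$ hides powers of $\log(n/\epsilon)$. Conversely, about $n\min\{n,\epsilon^{-2}\}$ values are necessary on every body (Theorem 5). Both bounds also hold for 1-Lipschitz functions on the unit ball of any $n$-dimensional normed space.

Our first application is to two-stage stochastic programs. The second is to a set given by a membership oracle whose shape is known within a constant factor. The third is to sets that are up-monotone with respect to an arbitrary cone, such as the positive semidefinite cone. Each takes $O^*(n/\epsilon^2)$ oracle calls.

We count oracle calls only. Our gradient estimator uses exponentially large nets, and we do not claim that the computation between calls is polynomial.

## 2. Comparison

The problem goes back to Nemirovski and Yudin [20]. For a general body, the best bound we know is $O^*(n^2)$, due to Protasov [21] and, in polynomial time, to Lee, Sidford and Vempala [17].

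Better bounds were known in special geometries. Two-point estimators give $O^*(n/\epsilon^2)$ for Lipschitz functions in the $\ell_2$ and $\ell_1$ settings [22, 1], but give $n^2/\epsilon^2$ on the cube with the $\ell_\infty$ norm. Axelrod, Liu and Sidford [3] obtain $O^*(n/\epsilon^2)$ for submodular functions. On the cube, $\Omega(n)$ calls are needed for small constant $\epsilon$ even if each returns a subgradient [20]. By Theorem 2, values are nearly as useful as gradients there.

Kerger [14] proved a nearly quadratic lower bound for deterministic algorithms. Zhang, Zhang, Qi and Lin [26] proved the randomized lower bound for the Euclidean ball; Theorem 5 extends it to every body. Vempala [23] showed that nearly $n^2$ membership queries are needed, even at constant accuracy, if the feasible set is known only within a polynomial factor. The product structure that we use in Section 7 also appears in [14, 23].

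Several parts of our method are known:

- The exponential densities are those of the entropic barrier [7].
- Finite differences at a random point of a small cube come from [17].
- Compressed sensing was applied to sparse gradients in [25].
- The removal of bias is multilevel randomization [5].

We also rely on theorems of Klartag [15] and of Bizeul and Klartag [4].

The difficulty is that the rare careful measurements cause very long steps, which the covariance of the current density does not control. Theorem 1 controls them. The earlier covering estimate for the closely related centroid bodies is $\exp(Cn/t^2+C\sqrt{pn}/t)$ balls of radius $Ct\sqrt p$ (see [6]). We obtain $\exp(p\log^2n)$ balls for $t=\log n$. Estimates of this kind are related to the Sudakov-type conjectures of Latała [16] and of Mendelson, Milman and Paouris [18].

## 3. Barycenters of tilted measures

Throughout, $n\ge2$, $B$ is the Euclidean unit ball, and $G$ is a standard Gaussian vector with law $\gamma$. The letter $C$ denotes sufficiently large absolute constants. Matrices carry the Frobenius norm. We write $D$ for relative entropy and $W$ for the quadratic Wasserstein distance. A probability measure is *isotropic* if it has mean $0$ and covariance $I$.

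In this section $\mu$ is isotropic and log-concave, with compact support.

**Definition 1** *Let $\Lambda(\phi)=\log\int e^{\phi\cdot x}d\mu(x)$, let $\Lambda^*$ be its Legendre transform, and put $Z_p=\{b:\Lambda^*(b)\le p\}$ for $p>0$.*

Every $b\in Z_p$ is the barycenter of a tilt $d\nu\propto e^{\phi\cdot x}d\mu$ with $D(\nu\|\mu)=\Lambda^*(b)\le p$.

We use two standard facts [6]. A real log-concave variable $\xi$ with mean 0 and variance 1 has density at most 1 and satisfies $Ee^{|\xi|/C}\le2$. A log-concave vector $X$ satisfies $E|X|^2\le C(E|X|)^2$. The first fact gives
$$\Lambda(\phi)\le C|\phi|^2\quad\text{for }|\phi|\le1/C.\tag{1}$$

**Lemma 1** *(i) $Z_p\subset(p/q)Z_q$ for $q\le p$. (ii) If $\phi\cdot b\le p$ for all $b\in Z_p$, then $\Lambda(\phi)\le p$. (iii) $Z_p\subset C(\sqrt p+p)B$.*

**Proof:** The function $\Lambda^*$ is convex, nonnegative and zero at $0$, which gives (i). For (ii), write $\Lambda(\phi)=\sup_b(\phi\cdot b-\Lambda^*(b))$. Points of $Z_p$ contribute at most $p$. If $\Lambda^*(b)=q>p$, then $\phi\cdot b\le q$ by (i). For (iii), (1) gives $s|b|\le p+Cs^2$ for $0<s\le1/C$. Take $s=\min\{1,\sqrt p\}/C$. □

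The radius of $Z_p$ can be of order $p$, as products of exponential distributions show. The main result of this section says that there are few such long directions.

**Theorem 1** *Let $p\ge1$ and $b_1,\dots,b_N\in Z_p$. Then*
$$E\max_i b_i\cdot G\le Cp\log^2n+\log N.\tag{2}$$
*Consequently $Z_p$ is covered by at most $\exp(p\log^2n)$ balls of radius $C\sqrt p\log n$.*

We prove two lemmas about $\mu'=\mu*\gamma$. The first says that shifting the Gaussian part of $\mu'$ towards $b$ brings it closer to the corresponding smoothed tilt. The second says that, on average, a diffusion quickly undoes such shifts.

Let $X\sim\mu$ be independent of $G$, and let $e^{-V}$ be the density of $\mu'$. The function $V$ is smooth and convex, with Hessian $H(x)=I-\mathrm{Cov}(X\mid X+G=x)$. The linear estimate $(X+G)/2$ of $X$ has error covariance $I/2$. Hence
$$0\preceq H\preceq I,\qquad E_{\mu'}H\succeq I/2.\tag{3}$$

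**Lemma 2** *Suppose $\nu$ has barycenter $b$ and $D(\nu\|\mu)\le p$, and let $\nu'=\nu*\gamma$. Let $\gamma_\Omega$ be $\gamma$ conditioned on a convex set $\Omega$ of positive measure, and let $m$ be its barycenter. Then*
$$W(\mu*\gamma_\Omega,\nu')^2\le W(\mu',\nu')^2-2m\cdot b+4p+2\log\frac1{\gamma(\Omega)}.$$

**Proof:** Let $x+u(x)$ be the Brenier map from $\mu'$ to $\nu'$. Both densities are smooth and positive, so it is a smooth diffeomorphism [10]. The matrix $A=\nabla u$ is symmetric and $I+A\succ0$. As in [9], the Jacobian equation and the convexity of $V$ give
$$\begin{aligned}p\ge D(\nu'\|\mu')&=E_{\mu'}[V(x+u)-V(x)-\log\det(I+A)]\\&\ge E_{\mu'}[\mathrm{tr}A-\log\det(I+A)].\end{aligned}\tag{4}$$
Here we integrated $\nabla V\cdot u$ by parts. A cutoff justifies this, and shows $A\in L^1(\mu')$, because $u,\nabla V\in L^2(\mu')$ and $A\succeq-I$.

Let $x+s(x)$ be the Brenier map from $\gamma$ to $\gamma_\Omega$. Since $\Omega$ is convex, this map is 1-Lipschitz by Caffarelli's theorem [8]. So $R=-\nabla s$ satisfies $0\preceq R\preceq I$ almost everywhere. The same calculation with the potential $|x|^2/2$ gives
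$$\log\frac1{\gamma(\Omega)}=\tfrac12E|s|^2+E[-\mathrm{tr}R-\log\det(I-R)]\ge\tfrac12E|s|^2+\tfrac12E\|R\|^2.\tag{5}$$

Couple $X+G+s(G)$ with $X+G+u(X+G)$. This shows
$$W(\mu*\gamma_\Omega,\nu')^2\le W(\mu',\nu')^2+E|s|^2-2E[s(G)\cdot u(X+G)].\tag{6}$$
Let $G_\alpha=\alpha G+\sqrt{1-\alpha^2}\,G'$, where $G'$ is an independent Gaussian. The Gaussian covariance identity, applied for fixed $X$ and then averaged, gives
$$E[s(G)\cdot u(X+G)]=m\cdot b-\int_0^1E\,\mathrm{tr}\big(R(G_\alpha)A(X+G)\big)\,d\alpha.$$

Apply $\log\det M\le\mathrm{tr}M-n$ to $M=(I-R/2)(I+A)$, whose eigenvalues are positive. Using $-y-\log(1-y)\le y^2$ on $[0,1/2]$, we get
$$\mathrm{tr}(RA)\le2[\mathrm{tr}A-\log\det(I+A)]+\tfrac12\|R\|^2.$$
By (4) the integral is at most $2p+\frac12E\|R\|^2$. Substitute this in (6) and use (5). □

Let $P_t$ be the semigroup of the diffusion $dX_t=-\nabla V(X_t)dt+\sqrt2\,d\beta_t$, where $\beta$ is Brownian motion. Its stationary law is $\mu'$.

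**Lemma 3** *Let $t=C\log^2n$. If $\mu'=\sum_i\pi_i\rho_i$ is a mixture of probability measures, then $\sum_i\pi_iW(\rho_iP_t,\mu')^2\le n^{-2}$.*

**Proof:** The measure $\mu'$ is log-concave with covariance $2I$. By Klartag's theorem [15], $\mathrm{Var}_{\mu'}h\le C_P\,E_{\mu'}|\nabla h|^2$ for all locally Lipschitz $h$, with $C_P\le C\log n$.

Let $X_t(x)$ be the solution started at $x$. Its Jacobian in $x$ satisfies $\dot J_t=-H(X_t)J_t$ and $J_0=I$. On matrix-valued functions in $L^2(\mu')$ define
$$S_tM(x)=E[J_t^TM(X_t(x))J_t].$$
By the Feynman–Kac formula, this semigroup has generator $\Delta M-\nabla V\cdot\nabla M-HM-MH$. The negative of the generator is self-adjoint, with quadratic form
$$\mathcal E(M)=E\|\nabla M\|^2+E\|H^{1/2}M\|^2+E\|MH^{1/2}\|^2.$$

Put $\bar M=EM$. Then $E\|M-\bar M\|^2\le C_P\mathcal E(M)$, and by (3)
$$\tfrac12\|\bar M\|^2\le E\|H^{1/2}\bar M\|^2\le2E\|H^{1/2}M\|^2+2E\|M-\bar M\|^2.$$
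Thus $E\|M\|^2\le(4+5C_P)\mathcal E(M)$. For a start drawn from $\mu'$ it follows that
$$E\|J_t\|^2=\langle I,S_tI\rangle\le ne^{-t/(4+5C_P)}.$$

Now draw $x,x'$ independently from $\mu'$ and drive both by the same Brownian path. The Poincaré inequality, applied to $x\mapsto X_t(x)$ for each fixed path, gives
$$E|X_t(x)-X_t(x')|^2\le2C_Pne^{-t/(4+5C_P)}\le n^{-2}.$$
Generate $x$ by first choosing $i$ with probability $\pi_i$. Given $i$, the pair is a coupling of $\rho_iP_t$ and $\mu'$. □

**Proof of Theorem 1:** Assume the $b_i$ are distinct. The cells $\Omega_i=\{y:b_i\cdot y=\max_jb_j\cdot y\}$ are convex and overlap in null sets. Discard null cells. Let $\pi_i=\gamma(\Omega_i)$, let $m_i$ be the barycenter of $\gamma_{\Omega_i}$, and put $\rho_i=\mu*\gamma_{\Omega_i}$. Then $\sum\pi_i\rho_i=\mu'$, and the left side of (2) equals $\sum\pi_im_i\cdot b_i$.

Let $\nu_i$ be the tilt with barycenter $b_i$, and put $\nu_i'=\nu_i*\gamma$. The entropy inequality and $E_\mu e^{|x_j|/C}\le2$ give $E_{\nu_i}|x_j|\le Cp$ for every coordinate $j$. Since $\nu_i$ is log-concave, $W_i:=W(\mu',\nu_i')\le Cnp$.

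For convex $V$, the evolution variational inequality [2, Chapter 11] states that, for almost every $t$,
$$\tfrac12\tfrac{d}{dt}W(\rho P_t,\sigma)^2\le D(\sigma\|\mu')-D(\rho P_t\|\mu').$$
We use it with $\rho=\rho_i$ and $\sigma=\nu_i'$, where the right side is at most $p$. Take $t$ from Lemma 3 and put $e_i=W(\rho_iP_t,\mu')$. Together with the triangle inequality and Lemma 2, this gives
$$W_i^2-2e_iW_i\le W(\rho_iP_t,\nu_i')^2\le W_i^2-2m_i\cdot b_i+(4+2t)p+2\log\frac1{\pi_i}.$$
So $m_i\cdot b_i\le(t+2)p+\log(1/\pi_i)+e_iW_i$. Average with weights $\pi_i$. Lemma 3 gives $\sum\pi_ie_iW_i\le Cp$, and (2) follows.

Finally, suppose $N=\lceil\exp(p\log^2n)\rceil$ points of $Z_p$ have mutual distances at least $r$. Sudakov's Gaussian inequality [24] bounds the left side of (2) below by $r\sqrt{\log N}/C$. Hence $r\le C\sqrt p\log n$. For a slightly larger $r$, a maximal $r$-separated set has fewer than $N$ points and gives the covering. □

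## 4. Estimating a gradient

Our gradients will lie in a multiple of the polar of the support of $\mu$. We first bound the Gaussian width of this set, and then show how to recover a vector in it.

Write $\|x\|_K=\inf\{t>0:x\in tK\}$. Bizeul and Klartag [4] proved that if the uniform measure on a convex body $K\subset\mathbf R^n$ is isotropic, then
$$E\|G\|_K\le C\log^Cn.\tag{7}$$
No symmetry is assumed.

**Lemma 4** *The bound (7) also holds if some probability measure $\mu$ on $K$ with density proportional to $e^{-\theta\cdot x}$ is isotropic.*

**Proof:** Let $u=\theta\cdot x$. The logarithm of a log-concave density has variance at most $n$ under that density [11], so $E_\mu u^2\le n$. Put $m=2n$ and
$$\tilde K=\{(x,y)\in K\times\mathbf R^m:|y|\le1-u/m\}.$$
The $x$-marginal $q$ of the uniform measure on $\tilde K$ has density proportional to $(1-u/m)_+^m$. Since
$$1-u^2/m\le e^u(1-u/m)_+^m\le1,$$
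we have $q\le2\mu$.

This has two consequences. The one-dimensional marginals of $q$ have density at most 2, so the covariance $\Sigma$ of $q$ satisfies $\Sigma\succeq I/48$. Also, if $a$ is the barycenter of $q$, then $2\mu-q$ is a probability measure on $K$ with barycenter $-a$. So $K-a\subset2K$.

The covariance of $\tilde K$ is block diagonal. Applying (7) to its isotropic image and projecting gives $E\|\Sigma^{1/2}G\|_{K-a}\le C\log^C(3n)$. By the two consequences and Jensen's inequality, $E\|G\|_K$ is at most $2\sqrt{48}$ times this. □

**Proposition 1** *Let $\mu$ and $\Lambda$ be as in Section 3. Let $Q\ni0$ be a known compact convex set with $E\max_{a\in Q}a\cdot G\le w$, where $w\ge1$. Suppose*
$$\ell\ge C\log n,\qquad L=Cw\ell^2,\qquad\ell^2\le m\le n,\qquad0<\lambda\le m/L^2.$$
*For an unknown $g\in Q$, draw $G_1,\dots,G_{2m}$ one after another and observe each $g\cdot G_i$ with error at most $n^{-2}$. One can then find $\tilde g\in Q$ such that, with probability at least $1-6e^{-\ell^2/32}$,*
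$$\Lambda(\pm\lambda(\tilde g-g))\le L^2\lambda^2/m.$$

**Proof:** Put $p=L^2\lambda^2/m$, so that $p\le m/L^2$. By Lemma 1(ii) it suffices to achieve
$$|(\tilde g-g)\cdot b|\le L\sqrt{p/m}\quad\text{for all }b\in Z_p.\tag{8}$$

*First stage.* Choose $g'\in Q$ that agrees with the first $m$ observations within $n^{-2}$. We claim that $|g'-g|\le r:=8w/\sqrt m$, except with probability $e^{-m/32}$.

The set $S$ of unit vectors in $(Q-Q)/r$ has Gaussian width at most $\sqrt m/4$. Let $\Gamma$ have rows $G_1,\dots,G_m$. Gordon's theorem [12] says that
$$\min_{v\in S}|\Gamma v|\ge\frac m{\sqrt{m+1}}-E\max_{v\in S}v\cdot G-s$$
except with probability $e^{-s^2/2}$. For $s=\sqrt m/4$ the right side is at least $\sqrt m/4$. If $|g'-g|>r$, the direction of $g'-g$ lies in $S$, and so $|\Gamma(g'-g)|>2w$. This contradicts $|\Gamma(g'-g)|\le2\sqrt m/n^2$.

If $p\le1$, then $\tilde g=g'$ satisfies (8) by Lemma 1(iii).

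*Second stage.* Let $p>1$, and let $P\in[p,2p)$ be a power of two. For $q=1,2,4,\dots,P$, Theorem 1 and Lemma 1(i) give a net of at most $e^{q\ell^2}$ points that approximates $Z_p$ within $\ell P/\sqrt q$. Let $b_q$ be the net point nearest to $b\in Z_p$, and put $b_{1/2}=0$. Then
$$b=(b-b_P)+\sum_q(b_q-b_{q/2}).\tag{9}$$
Call $b_q-b_{q/2}$ a *link* of level $q$. There are at most $e^{2q\ell^2}$ such links, each of length at most $3\ell P/\sqrt q$.

Let $o_i$ denote the observations and put
$$Y=g'+\frac1m\sum_{i=m+1}^{2m}(o_i-g'\cdot G_i)G_i.$$
Except with probability $e^{-n}$, all these $G_i$ have length at most $3\sqrt n$. The observation errors then move $Y$ by at most $3n^{-3/2}\le r/\sqrt m$.

Without those errors, and given the first stage, $(Y-g)\cdot v$ is an average of $m$ independent centered variables with subexponential norm at most $Cr|v|$. For $1\le s\le m$, Bernstein's inequality [24] bounds it by $Cr|v|\sqrt{s/m}$, except with probability $2e^{-s}$. At level $q$ take $s=3q\ell^2\le m$. A union bound shows that, except with a further probability $4e^{-\ell^2}$,
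$$|(Y-g)\cdot v|\le\tau:=Cr\ell^2P/\sqrt m\quad\text{for every link }v.$$

Choose $\tilde g\in Q$ with $|\tilde g-g'|\le r$ and $|(Y-\tilde g)\cdot v|\le\tau$ for every link. On the good event $g$ itself qualifies. (In either stage we take the admissible point of least norm, or $0$ if there is none.) By (9),
$$\begin{aligned}|(\tilde g-g)\cdot b|&\le2r\ell\sqrt P+2\tau(1+\log_2P)\\&\le Cw\big(\ell\sqrt{P/m}+\ell^3P/m\big).\end{aligned}$$
Since $\sqrt{P/m}\le1/\ell$, this proves (8). □

## 5. The descent method

The following theorem is our main result.

**Theorem 2** *Let $K\subset\mathbf R^n$ be a known convex body, let $f:K\to[0,1]$ be convex, and let $0<\epsilon\le1/2$. With $O^*(n/\epsilon^2)$ evaluations of $f$ in $K$, one can find $z\in K$ with $f(z)\le\inf f+\epsilon$, with probability at least $2/3$. It suffices that the evaluations are accurate to within $(\epsilon/n)^C$.*

By John's theorem we may assume $B\subset K\subset nB$. Let $K'=(1-\epsilon)K$, so that $K'+\epsilon B\subset K$. On $K'+(\epsilon/2)B$ all subgradients of $f$ have length at most $2/\epsilon$.

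Let $w=C\log^Cn\ge1$ be at least twice the bound of Lemma 4. Choose, in this order,
$$\ell=\lceil C\log(n/\epsilon)\rceil,\quad L=Cw\ell^2,\quad\eta=\frac{\epsilon}{CL^2},\quad\delta=(\epsilon/n)^C.$$
Put $m_j=2^j\ell^2$ and $\lambda_j=8\eta2^j$. Let $J\ge0$ be the least integer with $m_J\ge n$. Finally put $\rho=\epsilon^2/(4\sqrt n)$ and $T=\lceil n\log(1/\epsilon)/(\eta\epsilon)\rceil$. The algorithm is given in Figure 1. The estimates $g_j$ are defined below.

```
Procedure Descent
begin
  θ = 0;
  Repeat T times
    μ = probability measure on K' with density proportional to exp(−θ·x);
    z = barycenter of μ;
    Draw y uniformly from z + [−ρ,ρ]^n;
    Draw j from {1,…,J} with probability 2^(−j), and otherwise set j = 0;
    If j = 0 then ĝ = g_0 else ĝ = g_0 + 2^j (g_j − g_(j−1));
    θ = θ + η ĝ;
  End(repeat);
  Return the average of the T barycenters;
end;
```
Figure 1. The procedure Descent

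We first analyse a single step. The gradient $g=\nabla f(y)$ exists almost surely. Since $|y-z|\le\epsilon^2/4$, convexity gives, for all $x\in K'$,
$$f(z)-f(x)\le g\cdot(z-x)+\epsilon,\qquad g\cdot(x-z)\le2.\tag{10}$$
So $g$ belongs to the known set
$$Q=\{a:|a|\le2/\epsilon,\ a\cdot(x-z)\le2\text{ for all }x\in K'\}.$$
In the coordinates in which $\mu$ is isotropic, the support function of $Q$ is at most $2\|\cdot\|_{K'}$. By Lemma 4, its Gaussian width in those coordinates is at most $w$.

**Lemma 5** *Let $v$ be a unit vector independent of $y$. Two evaluations determine $g\cdot v$ within $\delta$, except with probability $\delta$.*

**Proof:** For $0<h\le\epsilon/4$, convexity gives
$$0\le\frac{f(y+hv)-f(y)}h-g\cdot v\le(\nabla f(y+hv)-\nabla f(y))\cdot v.$$
The laws of $y$ and $y+hv$ have total variation distance at most $h\sqrt n/(2\rho)$. So the right side has expectation at most $2h\sqrt n/(\epsilon\rho)$. Take $h=\epsilon\rho\delta^2/(4\sqrt n)$. By Markov's inequality the error exceeds $\delta/2$ with probability at most $\delta$. Evaluation errors of at most $h\delta/4$ add at most $\delta/2$. □

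For $j<J$, let $g_j$ be the estimate of Proposition 1 with parameters $m_j$ and $\lambda_j$, computed in isotropic coordinates. In the original coordinates the measurement vectors are $\mathrm{Cov}(\mu)^{1/2}G_i$, of length at most $n|G_i|$. When $|G_i|\le3\sqrt n$, Lemma 5 therefore gives the required accuracy $n^{-2}$.

For $g_J$, measure all $n$ original coordinates of $g$ and project onto $Q$. Then $|g_J-g|\le\sqrt n\,\delta$, except with probability $n\delta$.

**Proposition 2** *Given the past, a step uses $O(\ell^3)$ evaluations in expectation. With $\Lambda(\phi)=\log E_\mu e^{\phi\cdot(x-z)}$, it satisfies*
$$|E(\hat g-g)|\le\frac\epsilon{2n},\qquad E\Lambda(-\eta\hat g)\le\epsilon\eta.$$

**Proof:** Only the estimates that occur in $\hat g$ are computed. The expected cost is $O(m_0+\sum_j2^{-j}m_j)=O(\ell^3)$.

For the analysis, imagine that all estimates are computed before $j$ is drawn. The sum over $j$ telescopes, so $E\hat g=Eg_J$. Also
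$$E|g_J-g|\le\sqrt n\,\delta+4n\delta/\epsilon\le\epsilon/(2n).$$

Put $e_i=g_i-g$. By the choice of $\ell$ and $\delta$, except with probability $(\epsilon/n)^C$,
$$\Lambda(\pm\lambda_ie_i)\le L^2\lambda_i^2/m_i=64L^2\eta^22^i/\ell^2\qquad(0\le i\le J).\tag{11}$$
For $i<J$ this is Proposition 1. For $i=J$ it follows from $\Lambda(\phi)\le2n|\phi|$.

In isotropic coordinates, $|g|/\sqrt{2\pi}=E\max\{0,g\cdot G\}\le w$. So (1) gives $\Lambda(-4\eta g)\le C\eta^2w^2$.

For $j\ge1$, the vector $-\eta\hat g$ is the average of
$$-4\eta g,\qquad-4\eta e_0,\qquad-4\eta2^je_j,\qquad4\eta2^je_{j-1}.$$
For $j=0$ the last two are replaced by zero. By convexity of $\Lambda$, on the event (11) we have $\Lambda(-\eta\hat g)\le CL^2\eta^22^j/\ell^2$. Since $E2^j\le J+1\le\ell$, this event contributes at most $CL^2\eta^2\le\epsilon\eta/2$.

All estimates lie in $Q$, so $\Lambda(-\eta\hat g)\le C\eta n^2/\epsilon$ always. Hence the exceptional event also contributes at most $\epsilon\eta/2$. □

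**Proof of Theorem 2:** Let $\Phi(\theta)$ be the logarithm of the average of $e^{-\theta\cdot x}$ over $K'$. Then $\Phi(0)=0$, and step $t$ changes $\Phi$ by exactly
$$-\eta\,\hat g^{(t)}\cdot z^{(t)}+\Lambda^{(t)}(-\eta\hat g^{(t)}).$$

Choose $x^*\in K$ with $f(x^*)\le\inf f+\epsilon$. The set $(1-\epsilon)^2x^*+\epsilon K'$ lies in $K'$ and has relative volume $\epsilon^n$. Its barycenter $\bar x$ satisfies $f(\bar x)\le\inf f+3\epsilon$. Jensen's inequality on this set gives $\Phi(\theta)\ge n\log\epsilon-\theta\cdot\bar x$. Therefore
$$\eta\sum_t\hat g^{(t)}\cdot(z^{(t)}-\bar x)\le n\log\frac1\epsilon+\sum_t\Lambda^{(t)}(-\eta\hat g^{(t)}).$$

Take expectations and divide by $\eta T$. By Proposition 2 the right side is at most $2\epsilon$, and replacing $\hat g^{(t)}$ by $g^{(t)}$ costs at most $\epsilon$. By (10) and convexity, the output has expected value at most $\inf f+7\epsilon$.

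The expected number of evaluations is $O(T\ell^3)=O^*(n/\epsilon^2)$. Replace $\epsilon$ by $\epsilon/42$, stop after six times the bound on this expectation, and apply Markov's inequality twice. □

Repeating the procedure and keeping the best output reduces the failure probability exponentially.

### 5.1. Application example: two-stage programming

In a two-stage program the objective is $f(x)=E_\xi F(x,\xi)$. Here $F(x,\xi)$ is the cost of the decision $x$ plus the optimal recourse cost in the scenario $\xi$.

**Corollary 1** *Suppose every $F(\cdot,\xi):K\to[0,1]$ is convex, and a sampled scenario can be evaluated at several points. Then Theorem 2 holds for $f$ with $O^*(n/\epsilon^2)$ scenarios and $O^*(n/\epsilon^2)$ evaluations of $F$ in total.*

**Proof:** Use a fresh scenario $\xi_t$ in step $t$. Proposition 2 and (10) hold for $F(\cdot,\xi_t)$. Since $z^{(t)}$ is independent of $\xi_t$, taking expectations gives the same bound. □

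## 6. Membership oracle

In this section the feasible set $M$ is closed, convex and available only through membership queries. By [23], some knowledge of its shape is necessary to get substantially below $n^2$ queries. A constant-factor approximation by any convex body is enough.

**Theorem 3** *Let $K$ be a known convex body with $0$ in its interior, and suppose $K\subset M\subset\kappa K$. Let $f:M\to[0,1]$ be convex and continuous. A point $y\in M$ with $f(y)\le\min f+\epsilon$ can be found, with probability at least $2/3$, using $O^*(n\kappa^2/\epsilon^2)$ membership queries and evaluations. Here $O^*$ also hides powers of $\log\kappa$.*

**Proof:** Let $N$ be the gauge of
$$\{(x,s):x\in M,\ -1\le s\le2-f(x)\}.$$
This body contains $K\times[-1,1]$, and its largest last coordinate is $s^*=2-\min f\in[1,2]$. On $\kappa K$ the convex function $N(x,1)$ takes values in $[0,\kappa]$ and has minimum $1/s^*$. Bisection evaluates it with logarithmically many calls.

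Apply Theorem 2 to $N(\cdot,1)/\kappa$ with accuracy $\epsilon/(8\kappa)$. One more bisection gives $x$ and a number $a$ with $N(x,1)\le a\le1/s^*+\epsilon/4$. Then $y=x/a$ lies in $M$, and $f(y)\le2-1/a\le\min f+\epsilon$. □

### 6.1. Application example: up-monotone sets in an arbitrary cone

Let $\mathcal C\subset\mathbf R^n$, $n\ge3$, be a known closed pointed convex cone with interior. We assume that

- $M\subset\mathcal C\setminus\{0\}$ and $M+\mathcal C\subset M$;
- the cost $c\cdot x$ is positive on $\mathcal C\setminus\{0\}$;
- a point $x_f\in M$ is given.

The positive orthant is the case considered in [13]. Write $Opt=\min_Mc\cdot x$.

**Theorem 4** *A point $z\in M$ with $c\cdot z\le(1+\epsilon)Opt$ can be found, with probability at least $2/3$, using $O^*(n/\epsilon^2)+O(\log(c\cdot x_f/Opt))$ membership queries.*

**Proof:** On the known body $K=\{x\in\mathcal C:c\cdot x=1\}$ define $F(x)=\sup\{t>0:x/t\in M\}$, with value $0$ if there is no such $t$. Convexity and monotonicity of $M$ make $F$ concave. Its maximum is $F^*=1/Opt$.

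Since $K$ has dimension $n-1$, its barycenter $x_0$ lies in $\frac1nx+(1-\frac1n)K$ for every $x\in K$. So $F(x_0)\ge F^*/n\ge1/(n\,c\cdot x_f)$. Doubling finds $F(x_0)$ within a factor 2. This leaves $O(\log n)$ candidates for a number $U\in[F^*,2F^*]$.

For the correct candidate, $1-F/U$ is convex with values in $[0,1]$, and bisection evaluates it. Run Theorem 2 with accuracy $\epsilon/8$ for every candidate. Scale each output into $M$ by bisection where possible, and return the cheapest feasible point. □

## 7. A lower bound for every convex body

We now show that no convex body is much easier than the worst one.

**Theorem 5** *Let $n\ge C$, let $K\subset\mathbf R^n$ be any convex body, and let $\epsilon\le\log^{-C}n$. Suppose an algorithm finds an $\epsilon$-minimizer of every convex $f:K\to[0,1]$ with probability at least $2/3$, using at most $T$ exact values. Then*
$$T\ge n\min\{n,\epsilon^{-2}\}/\log^Cn.$$
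*This holds even if $f$ is promised to be 1-Lipschitz in the norm $\|\cdot\|_{K-K}$.*

Theorem 2 and [21] match this up to logarithmic factors.

Let $a_1,\dots,a_k$ be independent standard Gaussian vectors. Put $F(x)=\max_ja_j\cdot x$ and $S=\sum_ja_j$.

**Lemma 6** *If an algorithm evaluates $F$ at $T\ge1$ points and returns $y\in B$, then $|E\,S\cdot y|\le2\sqrt{T\log2k}$.*

**Proof:** Fix the random bits. With each value, also reveal the least maximizing index. Call the resulting transcript $\omega$.

For a fixed sequence $\mathbf j\in\{1,\dots,k\}^T$, consider the *linear run* in which the $t$-th query $x_t$ receives the answer $v_t=a_{j_t}\cdot x_t$. Each query of this run concerns a single $a_j$. So given its answers, the vectors $a_j$ are independent. The true run has index sequence $\mathbf j$ exactly when $a_j\cdot x_t\le v_t$ for all $j$ and $t$, with strict inequality for $j<j_t$. Given the answers, this is a product event. Hence the $a_j$ are independent given $\omega$.

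Let $a=(a_1,\dots,a_k)$ and $m=(m_1,\dots,m_k)=E[a\mid\omega]$. For $i\ne j$ we get $E\,m_i\cdot m_j=E\,a_i\cdot a_j=0$. Put $u(\omega)=m/|m|$, with any unit vector if $m=0$. Then
$$|E\,S\cdot y|^2\le E\Big|\sum_jm_j\Big|^2=E|m|^2\le E(a\cdot u(\omega))^2\le E\max_{\mathbf j}\xi_{\mathbf j}^2.$$
Here $\xi_{\mathbf j}$ is $a\cdot u$ evaluated on the transcript of the linear run, and $u$ is extended measurably to all transcripts.

Regard $\xi_{\mathbf j}$ as one more linear query to the Gaussian vector $a$. By successive orthogonalization, $\xi_{\mathbf j}^2$ is dominated by a $\chi^2$ variable with $T+1$ degrees of freedom. So $Ee^{\xi_{\mathbf j}^2/4}\le2^{(T+1)/2}$, and
$$E\max_{\mathbf j}\xi_{\mathbf j}^2\le4\log\big(k^T2^{(T+1)/2}\big)\le4T\log2k.\qquad\square$$

**Proof of Theorem 5:** Make the uniform measure on $K$ isotropic. For $x\in K$, the uniform measure on $(x+K)/2$ has barycenter $x/2$ and relative entropy $n\log2$. Thus $K\subset2Z_n\subset CnB$. Applying (2) to a net of $(Cn)^n$ points gives
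$$E\max_{x\in K}x\cdot G\le Cn\log^2n,$$
which is E. Milman's bound [19].

Let $w$ be the bound in (7), let $k\le n/(C\log n)$, and put $\bar a=S/\sqrt k$. By Gaussian concentration and Markov's inequality, with probability at least $0.9$ all of the following hold:

- $|a_j\cdot x|\le U:=Cn\log^2n$ for all $j$ and all $x\in K$;
- $\|-\bar a\|_K\le100w$ and $|\bar a|\le2\sqrt n$;
- $a_j\cdot\bar a\ge n/(2\sqrt k)$ for all $j$.

For the last claim, note that given $a_j$, the product $a_j\cdot\bar a$ is Gaussian with mean $|a_j|^2/\sqrt k$ and variance at most $|a_j|^2$.

Put $r=\sqrt n/(50w)$, $K_0=K\cap rB$ and $\Delta=n/(400w\sqrt k)$. The point $-\bar a/(100w)$ lies in $K_0$, and $F\le-2\Delta$ there. Let $d(x)$ be the distance from $x$ to $K_0$ in $\|\cdot\|_{K-K}$, and define
$$f(x)=\frac{U+F(x)+2Ud(x)}{4U}.$$
On the good event $F$ is $2U$-Lipschitz in this norm. So $f$ is convex and 1-Lipschitz, and it maps $K$ into $[0,1]$. One value of $F$ gives one value of $f$.

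Suppose $4U\epsilon\le\Delta$. Run the algorithm on $f$, and let $x'$ be a point of $K_0$ nearest to its output. If the run succeeds, the Lipschitz bound gives $F(x')\le-\Delta$. This happens with probability at least $1/2$.

Check this inequality with one more query. Return $y=x'/r$ if it holds, and $y=0$ otherwise. Then
$$E\,S\cdot y\le-\frac{k\Delta}{2r}=-\frac{\sqrt{nk}}{16}.$$
Lemma 6 gives $T+1\ge nk/(1024\log2k)$. Finally take
$$k=\Big\lfloor\min\Big\{\frac n{C\log n},\Big(\frac n{1600\,Uw\epsilon}\Big)^2\Big\}\Big\rfloor.$$
This is at least 1 by our assumptions, and it satisfies $4U\epsilon\le\Delta$. □

## 8. Open problems

The main question left open is whether Theorem 2 can be achieved in polynomial time. The measures in Figure 1 are log-concave, and the first stage of Proposition 1 is a convex program. The second stage needs an efficient substitute for the nets.

We have not optimized the logarithmic factors. In particular, Theorem 5 says nothing for constant $\epsilon$. It would also be interesting to know whether the factor $\log^2n$ can be removed from (2).

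Finally, one may ask whether the hypothesis of Theorem 3 also allows sampling from $M$ with a nearly linear number of membership queries.

## References

[1] A. Akhavan, E. Chzhen, M. Pontil, and A. Tsybakov. A gradient estimator via L1-randomization for online zero-order optimization with two point feedback. *Proc. of NeurIPS*, 2022.

[2] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2008.

[3] B. Axelrod, Y. P. Liu, and A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. *Proc. of SODA*, 2020.

[4] P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv:2510.20511, 2025.

[5] J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Proc. of the Winter Simulation Conference*, 2015.

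[6] S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies.* AMS, 2014.

[7] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *Proc. of COLT*, 2015.

[8] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys. 214*, 2000.

[9] D. Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms, and applications. *Canad. J. Math. 69*, 2017.

[10] D. Cordero-Erausquin and A. Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst. 39*, 2019.

[11] M. Fradelizi, M. Madiman, and L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016.

[12] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbf R^n$. *Geometric Aspects of Functional Analysis*, 1988.

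[13] R. Kannan and A. Nolte. Local search in smooth convex sets. *Proc. of FOCS*, 1998.

[14] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[15] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[16] R. Latała. Sudakov-type minoration for log-concave vectors. *Studia Math. 223*, 2014.

[17] Y. T. Lee, A. Sidford, and S. Vempala. Efficient convex optimization with membership oracles. *Proc. of COLT*, 2018.

[18] S. Mendelson, E. Milman, and G. Paouris. Generalized dual Sudakov minoration via dimension-reduction: a program. *Studia Math. 244*, 2019.

[19] E. Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. *Int. Math. Res. Not.*, 2015.

[20] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

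[21] V. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes 59*, 1996.

[22] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *J. Mach. Learn. Res. 18*, 2017.

[23] S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.

[24] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[25] Y. Wang, S. Du, S. Balakrishnan, and A. Singh. Stochastic zeroth-order optimization in high dimensions. *Proc. of AISTATS*, 2018.

[26] H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.
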